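# One Effort, Any Number of Species: Which Equilibria of a Generic Community Smooth Positive Harvesting Can Robustly Stabilize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Globally stabilizing harvesting laws are known for predator–prey pairs and for some special networks. We ask which equilibria of an arbitrary $n$-species community can be globally stabilized by one positive harvesting effort. We assume that some constant effort bounds the biomass and robustly brings the community to rest, typically at extinction, and that the uninvadable equilibria are bounded. Controllers are time-invariant, smooth up to the extinction boundary, and may have bounded internal states. Stabilization must be locally exponential and must tolerate small errors in the growth rates.

When every species is harvested, the answer is exact for almost all intrinsic rates and linear interaction coefficients. An equilibrium can be stabilized if and only if its linearization is stabilizable and it lies on the curve of uninvadable equilibria that issues from the rest state. For Lotka–Volterra systems whose interactions create no biomass, this curve is the path of Lemke's algorithm. No sign pattern or Volterra function is needed. Every coexistence equilibrium that passes the test has a locally Lipschitz strict control Lyapunov function (CLF) for positive inputs.

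## I. Introduction

This paper starts from Krstic's note [1], which builds strict CLFs and positive feedbacks for two predator–prey benchmarks, continuing [3], [4], [5]. The note shows that keeping the input positive is the hard part of the problem, and it offers no general method for doing so. Its sequel [2] turns a strict CLF into positive feedback in any dimension, provided that a suitable CLF is given.

This leaves the question of existence: for which communities, and which equilibria, is there a positive globally stabilizing feedback at all?

The results we know for many species rest on special structure. Examples are Volterra–Lyapunov functions and their generalizations [7], [8], and backstepping for non-transitive competition [6]. A general community has no such structure. It may oscillate or have several attractors, and a single effort removes the species that need protection along with all the others. Even so, the question generically has an answer that involves only equilibria.

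**What is proved?** Under Assumption 1, and for the controllers and notion of stabilization of Section II:

1. Only equilibria on one connected set, the *main branch*, can be stabilized (Theorem 1).
2. Every linearly stabilizable equilibrium reached by a nondegenerate arc of that branch can be stabilized (Theorem 2). The arc may fold, and it may gain and lose species. It may even pass through $N$ equilibria whose linearizations are not stabilizable. The controller has $2N+1$ states.
3. If every species is harvested, nondegeneracy holds for almost all parameters, so the criterion is exact (Theorem 3).
4. Each coexistence equilibrium so stabilized has a strict CLF for positive inputs (Theorem 4). Unlike those of [1], this CLF is not in closed form.

The closest precedent for item 1 is due to Nikitin [9]. He showed by degree theory that global smooth stabilization of a single-input system on $\mathbb R^n$ forces the target's curve of equilibria to be unbounded. Our obstruction is of the same kind, with the curve continued through the faces of the orthant by the saturated equilibria of [8].

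The converse, item 2, is the main contribution. It borrows from quasi-static deformation [11], sequential composition of controllers [12], reference governors [13], continuation of attractors [14], and the creation and cancellation of critical points in Morse theory [18].

*Organization.* Section II formulates the problem. Sections III and IV prove necessity and sufficiency. Section V treats generic communities and gives examples. Section VI supplies the CLF.

## II. Problem Formulation

The model is

$$\dot X_i=X_i\big(g_i(X,U)+d_i(t)\big),\qquad g(X,U)=f(X)-bU. \tag{1}$$

Here $X\in\mathbb R^n_{\ge0}$ is the vector of concentrations, $U>0$ is the scalar effort, $b\ge0$ is the vector of catchabilities, and $f:\mathbb R^n\to\mathbb R^n$ is smooth ($C^\infty$). The measurable error $d$ is zero unless mentioned, and $|d|$ is its supremum norm. We write

$$P(X,U)=\operatorname{diag}(X)g(X,U),\qquad \Psi(s)=s-1-\ln s,$$

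$$\ell(X)=1+\sum_i\max\{0,-\ln X_i\}.$$

A solution is *positive* if all $X_i(0)>0$.

A *controller of order $q\ge0$* is

$$U=k(X,\eta)>0,\qquad \dot\eta=h(X,\eta), \tag{2}$$

where $\eta$ lies in a compact box $C\subset\mathbb R^q$. The maps $k,h$ are smooth on $\mathbb R^n_{\ge0}\times C$, boundary included, and $h$ points strictly inward on the faces of $C$. We put $p=(X,\eta)$. The law $U=Y^2/X$ of [1] is singular at extinction and lies outside this class.

**Definition 1.** The controller *robustly stabilizes* $(Z,\bar U)$ if both of the following hold.

- The closed loop has an equilibrium $p^*=(Z,\eta^*)$ with $k(p^*)=\bar U$ and a Hurwitz Jacobian.
- For each neighborhood $O$ of $p^*$ there is $\delta>0$ such that every positive solution with $|d|\le\delta$ enters $O$ by time $T\ell(X(0))$. The constant $T$ is uniform over bounded sets of initial states.

In particular, $p^*$ is then asymptotically stable and attracts all positive solutions.

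An equilibrium is *saturated*, or uninvadable, if no absent species has a positive growth rate. The saturated equilibria form the set

$$\mathcal E=\{(Z,U):\ Z\ge0,\ U>0,\ g(Z,U)\le0,\ Z_ig_i(Z,U)=0\ \ \forall i\}.$$

**Assumption 1.**

(a) Some constant effort $U^0$ robustly stabilizes a point $(Z^0,U^0)$. Under this effort, a biomass $H=c^\top X$ with all $c_i>0$ satisfies $\dot H\le-\gamma_0H$ for large $H$, where $\gamma_0>0$.

(b) The states $Z$ that occur in $\mathcal E$ form a bounded set.

Part (a) holds, with $Z^0=0$ and $U^0$ large, whenever all $b_i>0$ and $\sum c_iX_if_i(X)\le\gamma_1H$ for some $\gamma_1$. It also allows selective harvesting that leaves a stable community behind. The simultaneous-harvesting model of [1] satisfies Assumption 1. The predator-only model does not, because its prey grows without bound when alone.

The **main branch** $\mathcal B$ is the connected component of $\mathcal E$ that contains $(Z^0,U^0)$.

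At $(Z,U)\in\mathcal E$, let $S$ be the set of species present. Their linearization is

$$J=\operatorname{diag}(Z_S)D_Sf_S(Z),\qquad G=-\operatorname{diag}(Z_S)b_S.$$

For $S=\emptyset$ this pair counts as controllable. The point is *regular* if it has one of three types.

- **Ordinary point.** All absent species have $g_j<0$, and $(J,G)$ is stabilizable. Equivalently, the full linearization of (1) is stabilizable.
- **Junction.** Exactly one absent species $j$ has $g_j=0$, the pair $(J,G)$ is stabilizable, and
$$\det\begin{pmatrix}J&G\\ D_Sf_j(Z)&-b_j\end{pmatrix}\ne0. \tag{3}$$
- **Blind point.** All absent species have $g_j<0$. The controllable subspace of $(J,G)$ has codimension one, and the uncontrollable eigenvalue is positive. At all other nearby points of $\mathcal E$, the pair $(J,G)$ is controllable.

Near an ordinary or blind point, $\mathcal E$ is a smooth curve, because $[J\ G]$ has full row rank. Near a junction, (3) makes $(g_S,g_j,X_j)$ local coordinates for $(X_S,X_j,U)$. There $\mathcal E$ consists of two arcs meeting at a corner, one with species $j$ and one without it.

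## III. Off the Main Branch, No Controller Works

**Theorem 1.** *Under Assumption 1, every point that is robustly stabilized by a controller (2), of any order, is an ordinary point of $\mathcal B$.*

We use Browder's theorem [15]. Let $M$ be a nonempty compact convex subset of Euclidean space, and let $\Phi:[0,1]\times M\to M$ be continuous. Then $\{(\lambda,p):\Phi(\lambda,p)=p\}$ has a connected subset that meets both $\lambda=0$ and $\lambda=1$.

*Proof.* The rates of the absent species and the uncontrollable eigenvalues of $(J,G)$ are eigenvalues of the closed-loop Jacobian. Hence the point is ordinary.

Next, a robustly stabilized loop has no equilibrium $p'\ne p^*$ with $g\le0$. Suppose it has one. Choose a neighborhood $O$ of $p^*$ whose closure excludes $p'$, and take its $\delta$. Set $d_j=-\delta$ for the species absent at $p'$, and $d_i=0$ for the others.

The point $p'$ is still an equilibrium. The Jacobian rows of the absent species are diagonal with negative entries, so the stable subspace projects onto their coordinates. The local stable manifold therefore contains a positive solution that stays near $p'$ and never enters $O$. This is a contradiction.

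Now choose $R$ so large that $H\le R-2$ on $\mathcal E$, and that $\dot H\le-\gamma_0H$ for $H\ge R$ under $U^0$. Put

$$M=\{X\ge0:\ H\le R\}\times C,\qquad U_\lambda(p)=(1-\lambda)U^0+\lambda k(p). \tag{4}$$

Let $\Phi(\lambda,p)$ be the Euclidean projection onto $M$ of $p+\big(g(X,U_\lambda(p)),h(p)\big)$. At a fixed point, $(g,h)$ lies in the outward normal cone of $M$. Since $h$ points inward, $h=0$. There are two cases.

- If $H<R$, the normal cone condition says that $(X,U_\lambda)\in\mathcal E$. Hence $H\le R-2$.
- If $H=R$, it says that $g_i=\nu c_i$ for the species present, with $\nu\ge0$. Hence $\dot H\ge0$, which is impossible at $\lambda=0$.

Browder's connected set therefore lies in $H\le R-2$, and it maps continuously into $\mathcal E$. By the uniqueness just proved, its points with $\lambda=0$ map to $(Z^0,U^0)$, and those with $\lambda=1$ map to the target. ∎

Applied with $k$ constant, the fixed-point argument also shows that *$\mathcal B$ contains a point with any prescribed positive effort.*

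## IV. On the Main Branch, One Effort Is Enough

**Theorem 2.** *Let Assumption 1 hold. Let an ordinary point be joined to $(Z^0,U^0)$ by an arc of regular points of $\mathcal E$, of which $N$ are blind. Then a controller of order $2N+1$ robustly stabilizes that point. The effort can be confined to any open interval of positive numbers that contains the efforts along the arc.*

The controller advances along the arc while the populations keep up, and retreats toward $U^0$ when they do not. We first build this mechanism, then carry it through junctions and blind points.

### A. Traps and links

Keep $R$ and $M$ from (4). The box $C$ will grow as controller states are added. Inside the prescribed interval, fix a compact interval $\mathcal I$ whose interior contains the efforts along the arc.

A closed-loop vector field is *admissible* if $k$ takes values in $\mathcal I$ and $k=U^0$ for $H\ge R$. Admissible fields form a convex set. Every feedback formula $\hat k$ below stands for its admissible version

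$$U^0+\zeta(H)\big(\operatorname{sat}(\hat k)-U^0\big).$$

Here $\zeta$ is a smooth cutoff, equal to $1$ for $H\le R-1$ and to $0$ for $H\ge R$. The smooth function $\operatorname{sat}$ takes values in $\mathcal I$ and is the identity near the efforts of the arc.

Under an admissible field and small $d$, solutions from a bounded set enter $M$ in bounded time and remain there. Along them, $\ell$ grows at most linearly in time. We may therefore work in $M$, and all neighborhoods are relative to $M$.

A *pair* $(F,\Gamma)$ is an admissible field together with a compact, forward invariant, asymptotically stable set $\Gamma\subset M$. A *trap* of the pair is a smooth function $L$ such that

- $L<1$ on $\Gamma$,
- $\dot L<0$ on $\{L=1\}$, and
- $\{L\le1\}$ lies in the basin of $\Gamma$.

We allow two moves between pairs, each in either direction.

**(M1)** The pairs $(F,\Gamma)$ and $(F',\Gamma')$ have a common trap.

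**(M2)** The fields are the same, $\Gamma'\subset\Gamma$, and $\Gamma$ *drains* into $\Gamma'$. This means that for each compact $D$ in the basin of $\Gamma$ and each neighborhood $O$ of $\Gamma'$, there are $\delta,T>0$ such that every positive solution from $D$ with $|d|\le\delta$ enters $O$ by time $T\ell(X(0))$.

Draining is automatic if the two basins coincide, by uniform attraction on compact sets and continuous dependence on $d$.

Two pairs are *linked* if finitely many moves connect them. A pair is *grounded* if it is linked to a pair of the form $(F,M)$.

**Lemma 1.** *(a) Every pair has a trap with $\{L\le1\}$ inside any given neighborhood of $\Gamma$.*

*(b) Let the pairs $(F_\lambda,\Gamma_\lambda)$ vary continuously with $\lambda\in[0,1]$, in the uniform and Hausdorff metrics. Suppose that each basin contains the $\varepsilon$-neighborhood of $\Gamma_\lambda$, for one $\varepsilon>0$. Then all these pairs are linked.*

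*Proof.* (a) Let $D$ be a small compact neighborhood of $\Gamma$ in the basin, and let $\varphi_t$ be the flow. Take a smooth $\phi\ge0$ that vanishes near $\Gamma$ and is positive on the closure of $M\setminus D$. Take $T>0$ with $\phi=0$ on $\varphi_T(D)$, and put

$$L(p)=c_0\int_0^Te^t\phi(\varphi_tp)\,dt.$$

Then $L=0$ on $\Gamma$ and $\dot L\le-L$ on $D$. For large $c_0$, we have $L>1$ outside $D$.

(b) A trap at $\lambda$ with $\{L\le1\}$ inside the $\varepsilon/2$-neighborhood of $\Gamma_\lambda$ is a trap for all nearby parameters. Apply (M1) and the connectedness of $[0,1]$. ∎

A *standard pair* at an ordinary point $(Z,\bar U)$ is given by

$$U=\bar U+K(X-Z),\qquad \dot\eta=\eta^*-\eta,\qquad \Gamma=\{(Z,\eta^*)\}. \tag{5}$$

Here $\eta^*$ is interior to $C$, and the row $K$ makes the Jacobian Hurwitz. By pole placement, such rows form a path-connected set. Lemma 1(b) therefore links all standard pairs along any arc of ordinary points.

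### B. A governor with one state

**Lemma 2.** *Let $(F^*,\{p^*\})$ be a grounded standard pair. Then an admissible field with one more controller state $\sigma$ robustly stabilizes the same point. Near its equilibrium, this field is $\dot p=F^*(p)$, $\dot\sigma=\sigma^*-\sigma$.*

*Proof.* Insert trivial moves so that the chain from $(F_0,M)$ alternates (M2), (M1), and so on, and ends with a trivial (M1). This gives fields $F_0,\dots,F_m=F_{m+1}=F^*$ and functions $L_{-1}\equiv0,L_0,\dots,L_m$. The function $L_i$ is the common trap used in passing from $F_i$ to $F_{i+1}$, and $L_m$ is a trap for $p^*$.

Choose $\varepsilon>0$ so small that, for each $i$,

- $\dot L_i\le-\varepsilon$ on $|L_i-1|\le\varepsilon$, under both $F_i$ and $F_{i+1}$ and for small $d$;
- $\{L_i\le1+\varepsilon\}$ still lies in the basins of both pairs; and
- $L_i<1-\varepsilon$ on both stable sets.

Let $\chi$ be smooth, equal to $1$ below $1-\varepsilon$, equal to $-1$ above $1+\varepsilon$, and strictly decreasing in between. Put $\chi_i=\chi(L_i)$. Two facts hold for positive solutions and small $d$.

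(i) Under any convex combination of $F_i$ and $F_{i+1}$, the value $\chi_i$ is nondecreasing. It spends a bounded time strictly between $-1$ and $1$.

(ii) Under $F_i$, once $\chi_{i-1}$ or $\chi_i$ exceeds $-1$, both reach $1$ within a time proportional to $\ell$, and stay there.

Fact (ii) is (M2). Both enlarged sublevel sets lie in the basin of the larger stable set, and both reduced sublevel sets are neighborhoods of the smaller one.

Let $\theta$ be a smooth step from $0$ to $1$ across each unit interval, constant near the ends. For $0\le i\le m$, define

$$\begin{aligned}
\sigma\in[2i,2i+1]:&\quad \dot p=F_i,&&\dot\sigma=(1-\theta)\chi_{i-1}+\theta\chi_i,\\
\sigma\in[2i+1,2i+2]:&\quad \dot p=(1-\theta)F_i+\theta F_{i+1},&&\dot\sigma=\chi_i.
\end{aligned}\tag{6}$$

Call these the *gate* and *transfer* intervals. On a last interval $[2m+2,2m+5]$, put $\dot p=F^*$ and $\dot\sigma=\chi_m-\omega(\sigma)$. Here $\omega$ is smooth, nondecreasing, and zero near the left end. With $\sigma^*=2m+4$, it equals $\sigma-\sigma^*+1$ for $\sigma\ge\sigma^*-\frac12$. The resulting field is smooth and admissible.

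Every visit to a gate or transfer interval ends within a time proportional to the current $\ell$. For a transfer interval this is (i). In a gate, either $\dot\sigma=-1$ throughout, or (ii) applies and eventually gives $\dot\sigma=1$.

Say that the state is *locked at $i<m$* if $\chi_i\ge0$ and $2i+1\le\sigma<2i+3$. Say that it is *locked at $m$* if $\chi_m\ge0$ and $\sigma\ge2m+1$.

After locking at $i<m$, we have $\chi_i>0$ for as long as $\sigma$ stays in that range. Thus $\sigma$ can cross the transfer interval only upward, and it must leave the next gate at its top. At that instant $\chi_{i+1}=\dot\sigma\ge0$, so the state is locked at $i+1$.

Before the first lock, $\dot\sigma<0$ in every transfer interval and in the last interval. By (i), the time spent unlocked in the last interval is bounded. So each interval is visited at most once, in descending order. Since the lowest gate must be left at its top, a lock occurs.

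Hence the state is locked at $m$ after a bounded number of visits. Because $\ell$ grows at most linearly, the total time is at most a constant times $\ell(X(0))$. The states locked at $m$ form a compact subset of the basin of the exponentially stable point $(p^*,\sigma^*)$. For small $d$, they reach any given neighborhood of it in bounded time. ∎

### C. Passing a junction

At a junction, a species may have to recover from an arbitrarily small concentration. A Volterra term with a non-separable quadratic correction measures that recovery.

**Lemma 3.** *All other points of $\mathcal E$ near a junction are ordinary, and their standard pairs are linked.*

*Proof.* Let the junction be $(Z,\bar U)$, with neutral species $j$. Choose $K$ with $J+GK$ Hurwitz. For nearby $(Z',U')\in\mathcal E$, let $F'$ be the field given by

$$U=U'+K(X_S-Z'_S)+\kappa(X_j-Z'_j),\qquad \dot\eta=\eta^*-\eta.$$

Put $z=X_j-Z'_j$, and let $y$ collect the other coordinates of $X-Z'$. In closed loop,

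$$\dot y=\Lambda y+\alpha z+\Delta_1,\qquad g_j=g_j(Z',U')+\beta^\top y+\gamma z+\Delta_2,\qquad \dot z=\Delta_3.$$

The coefficients $\Lambda,\alpha,\beta,\gamma$ are derivatives at the junction, and $\Lambda$ is Hurwitz. Each $|\Delta_k|$ is at most an arbitrarily small multiple of $|y|+|z|$ when $X$ and $(Z',U')$ are close enough to the junction. For $\Delta_3$, this uses $X_j=g_j=0$ at the junction.

The number $\gamma-\beta^\top\Lambda^{-1}\alpha$ is affine in $\kappa$. By the Schur complement formula, its slope is the determinant (3) divided by $\det(J+GK)$. Choose $\kappa$ to make this number $-1$.

Put $w=y+\Lambda^{-1}\alpha z$, solve $\Lambda^\top Q+Q\Lambda=-(1+|\beta|^2)I$, and define

$$W=Z'_j\,\Psi(X_j/Z'_j)+w^\top Qw.$$

The first term is read as $X_j$ if $Z'_j=0$. In either case its derivative is $z(g_j+d_j)$, and saturation gives $z\,g_j(Z',U')\le0$. Also,

$$z(\beta^\top y+\gamma z)=z\beta^\top w-z^2\le|\beta|^2|w|^2-\tfrac34z^2.$$

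Absorbing the remainders, we obtain

$$\dot W\le-\tfrac12\big(z^2+|w|^2\big)+\mathrm{const}\cdot|d|. \tag{7}$$

This holds wherever $W$ is finite in a fixed neighborhood of $Z$, uniformly for $(Z',U')$ near the junction.

At the junction itself, (7) makes $(Z,\eta^*)$ asymptotically stable in $M$. Take a trap $L$ for it, with $\{L\le1\}$ inside the region of (7). For nearby $(Z',U')$, we still have $\dot L<0$ on $\{L=1\}$ under $F'$. Let $\Gamma'$ be the maximal invariant set of $F'$ in $\{L\le1\}$. Then $(F',\Gamma')$ is a pair with the same trap, so (M1) links it to the junction's pair.

Now let $(Z',U')$ differ from the junction. Its Jacobian under $F'$ is Hurwitz. This follows from (7) if $Z'_j>0$, and from block triangularity if $Z'_j=0>g_j$. So the point is ordinary.

Finally, $W$ is bounded by a constant times $\ell$ on $\{L\le1\}$, and that set remains forward invariant for small $d$. By (7), $\Gamma'$ drains into $\{(Z',\eta^*)\}$. This is a move (M2) to a standard pair. ∎

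### D. Passing a blind point

No controller makes a blind point exponentially stable, so a sink cannot be carried through it. We carry a saddle through instead. We create a sink and a saddle on the far side, move the saddle back across the blind point, and cancel it against the old sink.

**Lemma 4.** *Suppose that the standard pairs just on one side of a blind point are grounded with $q$ controller states. Then those just on the other side are grounded with $q+2$ controller states.*

*Proof.* **Step 1: reference trajectories.** Work in the face of the species present at the blind point $(Z_0,U_0)$. Choose $K$ so that $J+GK$ is Hurwitz on the controllable subspace. Its remaining eigenvalue is $\mu_0>0$. Consider

$$E_s(X)=P\big(X,\ U_0+K(X-Z_0)\pm s\big).$$

For small $s$, the hyperbolic equilibria $Z_s$ of these fields parametrize $\mathcal E$. Choose the sign so that $s<0$ is the grounded side.

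Each $Z_s$ has one unstable eigenvalue $\mu_s$. Its local unstable manifold has a linearizing parametrization $\psi_s(\tau)$, smooth in $(s,\tau)$:

$$\psi_s(0)=Z_s,\qquad \psi_s'(0)\neq0,\qquad E_s(\psi_s(\tau))=\mu_s\tau\,\psi_s'(\tau).$$

Fix a small $a>0$. The stable and unstable manifolds of $Z_0$ are transverse. Hence there is a small smooth function $\rho(s)$ on $|s|\le a$, with $\rho(a)=0$, such that $\psi_s(\rho(s))$ lies on the local stable manifold of $Z_a$ for $E_a$.

For each $s$, follow $\psi_s(\rho(s)e^{\mu_st})$ for $t\le0$, and then switch to $E_a$. At a large time $T$, all these trajectories are as close to $Z_a$ as we wish. This remains true after two small changes: smooth the switch over a short interval after $t=0$, and perturb $\rho$ near $s=0$ so that

$$\rho(0)\ne0. \tag{8}$$

The linearization at $Z_a$ is controllable. So we can choose $|S|$ smooth input variations, supported in $(T,T+1)$, on which its endpoint map is invertible. The implicit function theorem then gives a small correction, smooth in $s$, that brings each trajectory exactly to rest at $Z_a$. For $s=a$ the correction vanishes and the trajectory is constant.

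Continue this family with a second leg, on which $s=-a$ and a factor $\vartheta$ decreases from $1$ to $0$. On the first leg we set $\vartheta=1$. For $t\le-T'$, with $T'$ large, follow $\psi_{-a}(\vartheta\rho(-a)e^{\mu_{-a}t})$. Controllability at $Z_{-a}$ gives a small correction in $(-T',1-T')$, zero for $\vartheta=1$, that rejoins the trajectory already built for $s=-a$. Index the two legs together by $\lambda\in[0,1]$, starting from $s=a$.

Now replace time by a variable $\xi\in[-3,4]$ with $\dot\xi=v(\xi)$ and $\xi(0)=1$. Choose $v$, smoothly in $(s,\xi)$, so that

- $v>0$ on $[-3,-2)\cup(0,3)$ and $v<0$ on $(-2,0)\cup(3,4]$;
- $v=\mu_s\xi$ on $[-1,1]$ and $v=3-\xi$ near $3$; and
- the passage from $\xi=1$ to $\xi=2$ takes longer than $T+1$.

Each trajectory and its input become functions $\Xi(\xi)$ and $\Upsilon(\xi)$, constant for $\xi\ge2$. For small $\xi>0$ we have $\Xi=\psi_s(\vartheta\rho(s)\xi)$. This formula and the feedback in $E_s$ extend both functions smoothly to $[-2,0]$. Thus

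$$v\,\Xi'=P(\Xi,\Upsilon)\quad\text{on }[-1,4]. \tag{9}$$

At $\lambda=0$, we have $\Xi\equiv Z_a$. At $\lambda=1$, we have $\Xi=Z_{-a}$ for $\xi\le\xi_0$, with some $\xi_0\in(0,1)$. All these curves stay where the cutoffs of Section IV-A are inactive.

**Step 2: a virtual second input.** Let $(J_\lambda,G_\lambda)$ be the linearization at $(\Xi(0),\Upsilon(0))$, and put $e_\lambda=\Xi'(0)$. The pair $(J_\lambda,[G_\lambda\ e_\lambda])$ is controllable for every $\lambda$.

For $s\ne0$, the column $G_\lambda$ suffices. For $s=0$, (8) makes $e_\lambda$ a nonzero eigenvector of $J+GK$ for $\mu_0$. It therefore lies outside the controllable subspace of $(J,G)$, which has codimension one.

The Riccati equation with identity weights now gives rows $\kappa_\lambda,l_\lambda$, continuous in $\lambda$, such that

$$J_\lambda+G_\lambda\kappa_\lambda+e_\lambda l_\lambda\quad\text{is Hurwitz.} \tag{10}$$

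Since $e_0=e_1=0$, these rows satisfy $l_0=l_1=0$. Extend the rows by zeros to the absent species.

**Step 3: moving the saddle.** Apply Lemma 2 to the standard pair at $Z_{-a}$ with gain $\kappa_1$. Call the resulting field $F^{\rm old}$, and absorb its new state into $\eta$. Add $\xi\in[-3,4]$ as a second new state.

With $y=X-\Xi(\xi)$, define $F_\lambda$ for $\xi\ge-1$ by

$$\begin{aligned}
U&=\Upsilon(\xi)+\big[\omega_1(\xi)\kappa_\lambda+(1-\omega_1(\xi))\kappa_0\big]y,\\
\dot\eta&=\eta^*-\eta,\\
\dot\xi&=v(\xi)-\omega_2(\xi)\,l_\lambda y.
\end{aligned}\tag{11}$$

The cutoff $\omega_1$ equals $1$ for $\xi\le1$ and $0$ for $\xi\ge2$. The cutoff $\omega_2$ equals $1$ near $0$ and vanishes for $|\xi|\ge\frac12$. For $\xi\le-1$, keep $\dot\xi=v$, and blend the $p$-field convexly into $F^{\rm old}$, reaching it at $\xi=-\frac32$.

By (9), the set

$$\Gamma_\lambda=\{\xi\le-1\}\ \cup\ \{y=0,\ \eta=\eta^*,\ \xi\ge-1\}$$

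is forward invariant. It is a slab with a curve attached. Points with $\xi<-\frac12$ enter the slab whatever $p$ may be.

Near the curve, $\dot y=\Lambda_\lambda(\xi)y$ up to terms quadratic in $y$. The matrix $\Lambda_\lambda(0)$ is block triangular. Its diagonal blocks are (10) and the negative rates of the absent species, so it is Hurwitz. For $\xi\ge2$, the matrix is constant and Hurwitz. Hence, for some $\xi_1>0$, small $y$ decays exponentially while $|\xi|\le\xi_1$ or $\xi\ge2$.

For small $y$, the remaining intervals $[-1,-\xi_1]$ and $[\xi_1,2]$ are crossed away from $0$, at a speed bounded below. So they are crossed at most once, and $y$ grows by at most a bounded factor during the crossing.

These estimates are uniform in $\lambda$. Thus $\Gamma_\lambda$ is asymptotically stable, and its basin contains a neighborhood of uniform size. Lemma 1(b) links $(F_0,\Gamma_0)$ to $(F_1,\Gamma_1)$.

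**Step 4: the pair at $\lambda=0$ is grounded.** Here $l_0=0$, and for $\xi\ge-1$ the $p$-field is the standard one at $Z_a$, independent of $\xi$. Deform $v$ linearly, changing it only on $\xi>-\frac12$, into a function that is negative on $(-2,4]$.

The set $\Gamma_0$ stays forward invariant and uniformly asymptotically stable, so Lemma 1(b) applies. After the deformation, every solution enters the slab in bounded time. The whole space therefore drains into $\Gamma_0$.

**Step 5: the pair at $\lambda=1$ leads to $Z_a$.** Again $l_1=0$. For $\xi\le\xi_0$ and $p$ near $(Z_{-a},\eta^*)$, the $p$-field is the standard one with gain $\kappa_1$. This includes the slab, by the last assertion of Lemma 2.

Extend $\Xi$ as a constant down to $\xi=-3$, and let

$$\Gamma'=\{X=\Xi(\xi),\ \eta=\eta^*,\ -3\le\xi\le4\}\subset\Gamma_1.$$

This curve is forward invariant. It is asymptotically stable, because deviations decay for $\xi\le\xi_0$ and for $\xi\ge2$, and the interval between is crossed at most once in bounded time.

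The set $\Gamma_1$ drains into $\Gamma'$. Indeed, for small $d$, a solution from a compact subset of the basin is soon either close to $\Gamma'$ or in $\{\xi<-\frac12\}$. In the second case, $\xi\le-\frac32$ after a further bounded time. From then on $F^{\rm old}$ acts, and it brings $p$ near $(Z_{-a},\eta^*)$ within a time proportional to $\ell$.

Finally, deform $v$ linearly, changing it only on $\xi<\xi_0$, into a function that is positive on $[-3,3)$. Since $\Xi$ is constant where $v$ changes, $\Gamma'$ stays forward invariant and uniformly asymptotically stable. Lemma 1(b) applies again.

After this deformation, every solution on $\Gamma'$ tends to the exponentially stable point $(Z_a,\eta^*,3)$. That point and $\Gamma'$ therefore have the same basin, and (M2) applies. Near the point, the field has the form (5). A last convex deformation links it to a standard pair. ∎

### E. Proof of Theorem 2

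By Assumption 1, the standard pair at $(Z^0,U^0)$ with $K=0$ is grounded, with no controller states. Junctions and blind points are isolated, and being ordinary is an open condition. The compact arc therefore contains only finitely many points that are not ordinary.

Lemmas 1(b) and 3 carry groundedness along ordinary subarcs and through junctions, at no cost in order. Lemma 4 carries it through each blind point at a cost of two states. At the target, Lemma 2 adds one last state. ∎

## V. The Criterion Is Exact for Almost Every Community

**Theorem 3.** *Fix a smooth $f^0$ and a vector $b$ with all $b_i>0$, and let $f(X)=f^0(X)+r+AX$. For Lebesgue-almost every $(r,A)$, all points of $\mathcal E$ are regular. If Assumption 1 also holds, then an equilibrium is robustly stabilizable by a controller (2) if and only if it lies on $\mathcal B$ and its linearization is stabilizable.*

*Proof.* Fix a support $S$. The tuples $(r,A,Z_S,U)$ with $Z_S>0$, $U>0$ and $g_S=0$ form a manifold of dimension $n+n^2+1$. It has the global coordinates

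$$Z_S,\qquad U,\qquad (g_j)_{j\notin S},\qquad Df(Z).$$

A subset that is semialgebraic in these coordinates and has codimension at least two projects to a null set of parameters $(r,A)$.

For nonempty $S$ and fixed $Z_S$, the vector $G\neq0$ is fixed and $J$ is arbitrary. The subspaces of codimension $k$ that contain $G$ form a family of dimension $(|S|-k-1)k$. Invariance of one such subspace imposes $(|S|-k)k$ conditions on $J$. Hence a controllability defect of $k$ has codimension at least $k$.

Each of the following therefore has codimension at least two:

- two absent species have zero growth rate;
- the defect is at least two;
- the defect is one, and the uncontrollable eigenvalue is zero;
- the defect is one, and an absent species has zero growth rate;
- an absent species $j$ has zero growth rate, and (3) fails.

In the last case, the determinant is a nonzero polynomial because $b_j\ne0$. Discard the corresponding null set of parameters.

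Next, stratify the uncontrollable set into finitely many manifolds, so that the frontier of each stratum lies in strata of lower dimension. Almost every parameter value misses the strata of codimension at least two. By Sard's theorem, almost every value has a discrete preimage in each stratum of codimension one. Its uncontrollable equilibria are therefore isolated.

There are finitely many supports, so for almost every $(r,A)$ each point of $\mathcal E$ is regular. Then $\mathcal E$ is a one-dimensional topological manifold, and $\mathcal B$ is arcwise connected. Theorems 1 and 2 give the equivalence. ∎

Webs with prescribed zero interactions form a null set of parameters. For them, regularity along the arc must be checked directly before Theorem 2 is used.

### A. Lotka–Volterra communities

A *coexistence equilibrium* is a point of $\mathcal E$ with all $Z_i>0$. A *P-matrix* is a matrix whose principal minors are all positive.

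**Corollary 1.** *Fix $b$ with all $b_i>0$. Consider the systems $f=r+AX$ for which $\sum c_iX_i(AX)_i\le0$ on $\mathbb R^n_{\ge0}$ for some positive weights $c_i$. The following hold for almost every such $(r,A)$.*

*(a) The main branch is the path of Lemke's algorithm with covering vector $b$. All but finitely many of its points are robustly stabilizable, and no other equilibrium is.*

*(b) Suppose that, at one constant effort $U_1\ge0$, every boundary equilibrium can be invaded by some absent species. Then all but finitely many coexistence equilibria are robustly stabilizable.*

*(c) If $-A$ is a P-matrix, then every coexistence equilibrium is robustly stabilized by a controller of order one.*

*Proof.* Assumption 1(a) holds with $Z^0=0$. Almost surely all principal minors of $A$ are nonzero. The points of $\mathcal E$ with support $S\neq\emptyset$ then form a segment of the line

$$Z_S=A_{SS}^{-1}(b_SU-r_S),\qquad 0<U<U^0.$$

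This gives Assumption 1(b).

(a) The conditions defining $\mathcal E$ form a linear complementarity problem, with $U$ as Lemke's artificial variable. His algorithm [10] follows the component of the ray $Z=0$. The points that are not ordinary form a discrete semialgebraic set, which is finite.

(b) If $U_1=0$, compactness gives the same hypothesis for small positive efforts. So assume $U_1>0$. By the remark after Theorem 1, $\mathcal B$ contains a point with effort $U_1$. By hypothesis, that point is a coexistence equilibrium. The coexistence equilibria form one segment, so all of them lie on $\mathcal B$.

(c) We use two classical facts [16]. A linear complementarity problem with a P-matrix has exactly one solution, and the real eigenvalues of a P-matrix are positive. The first, with the remark after Theorem 1, gives $\mathcal E=\mathcal B$. The second, applied to $-J$, excludes blind points. A coexistence equilibrium is not a junction, so it is ordinary. ∎

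The hypotheses of (b) and (c) do not require open-loop stability. For example, (c) covers almost all systems near the May–Leonard competition models [17] with positive coefficients satisfying $\alpha\beta<1<(\alpha+\beta)/2$. Their unharvested coexistence state is unstable.

### B. Strong competition

Reference [1] sets competition aside as the case in which positive harvesting cannot stabilize globally. For controllers (2), we can locate the dividing line. Take

$$f_1=r_1-X_1-\alpha X_2,\qquad f_2=r_2-\alpha X_1-X_2,$$

with $\alpha>1$, positive $r_i$ and $b_i$, and $r_1/b_1>r_2/b_2$.

The main branch leaves extinction along $Z=(r_1-b_1U,0)$. On this segment, $g_2$ is affine in $U$. It is negative at $U=r_1/b_1$ and equals $r_2-\alpha r_1$ at $U=0$.

If $r_2\le\alpha r_1$, species 2 never enters the branch. By Theorem 1, no coexistence equilibrium is robustly stabilizable.

If $r_2>\alpha r_1$, then $b_2>\alpha b_1$, and the branch enters the coexistence segment at a junction. Loss of controllability on that segment would require

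$$\frac{b_2}{b_1}=\frac{\alpha Z_1b_1+Z_2b_2}{Z_1b_1+\alpha Z_2b_2}<\alpha,$$

which is false. So every coexistence equilibrium, although a saddle under constant effort, is robustly stabilized by a controller of order one.

### C. Blind points do occur

Take $\epsilon=0.01$, $b=(5,4,\epsilon)$, and

$$f=\big(9-X_1-2X_2-4X_3,\ \ 3-2X_1-X_2,\ \ \epsilon(2-X_3)\big).$$

Species 3, 1 and 2 enter the main branch at $U=2$, $1$ and $\frac12$, respectively. The branch then turns back along

$$Z=\Big(\tfrac{5-7U}{3},\ \tfrac{2U-1}{3},\ 2-U\Big),\qquad \tfrac12<U<\tfrac57.$$

In logarithmic coordinates, the linearization is $(A\operatorname{diag}(Z),-b)$. It has one positive eigenvalue $\mu$. The left eigenvector $w$ with $w_1=1$ satisfies

$$w^\top b=3-\frac{2\mu}{Z_1}-\frac{4\epsilon Z_3}{\mu+\epsilon Z_3}.$$

As $U\downarrow\frac12$, this tends to $-1$. At $U=\frac23$, where $\mu=Z_1=\frac19$, it equals $\frac47$. So the unstable mode is uncontrollable somewhere in between. The sign change survives small perturbations of $(r,A)$, so genericity cannot replace Lemma 4.

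## VI. Bonus: Strict CLFs for Positive Inputs

**Theorem 4.** *In Theorem 2, let the target be a coexistence equilibrium $(Z,\bar U)$. Then there are $\gamma>0$ and a locally Lipschitz function $V_0$, positive definite at $Z$ and proper on the open orthant, with the following property. For each $X>0$, some $U>0$ gives*

$$\limsup_{t\downarrow0}\frac{V_0\big(X+tP(X,U)\big)-V_0(X)}{t}\le-\gamma V_0(X)-\sum_i\Psi(X_i/Z_i). \tag{12}$$

*Proof.* Let $F$ be the closed-loop field and $\varphi_t$ its flow. Put $W=\sum_i\Psi(X_i/Z_i)+|\eta-\eta^*|^2$. Following the classical converse Lyapunov construction, define

$$V(p)=\int_0^\infty e^{\gamma t}\big(W+|F|^2\big)(\varphi_tp)\,dt,\qquad V_0(X)=\min_{\eta\in C}V(X,\eta).$$

On compact sets of positive states, $\varphi_tp-p^*$ and $D\varphi_t$ decay exponentially, at a rate independent of the set. For small $\gamma$, the function $V$ is therefore $C^1$ and positive definite, with

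$$\dot V=-\gamma V-W-|F|^2.$$

Since $W+|F|^2\ge2\sqrt W\,|\dot p|$, we have $V\to\infty$ as $|X|\to\infty$. Solutions from a bounded set have bounded logarithmic rates, so on such a set $V\to\infty$ as $\min_iX_i\to0$. Thus $V_0$ is proper, positive definite and locally Lipschitz.

Given $X$, take a minimizing $\eta$ and set $U=k(X,\eta)$. For small $t>0$, we have $V_0(X+tP)\le V(X+tP,\eta+th)$, with equality at $t=0$. This gives (12). ∎

## VII. Conclusions

Under Assumption 1, and for almost every community in which all species are harvested, robust global stabilization by controllers (2) is decided by a test on equilibria.

**The test.** Start at the rest state, follow the curve of uninvadable equilibria, and check the linearization at the target. For the Lotka–Volterra systems of Corollary 1, following the curve takes finitely many pivots. Cycles and other attractors of the open loop play no role.

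**The design.** A one-state governor advances along the curve and retreats when the populations fall behind. It waits at junctions for scarce species to recover. Each blind point costs two more states.

**What remains open.** The controller uses the model and the full state, and the CLF is an integral along solutions. We have not determined when static feedback suffices, or when closed-form CLFs like those of [1] exist. Theorem 1 also leaves open whether switching or time-varying laws, or laws singular at extinction, can stabilize equilibria off the main branch.

## References

[1] M. Krstic, "Asymmetry demystified: Strict CLFs and feedbacks for predator–prey interconnections," arXiv:2602.21594, 2026.

[2] M. Krstic, "Contractor-expander and universal inverse optimal positive nonlinear control," arXiv:2603.02530, 2026.

[3] M. Malisoff and M. Krstic, "Stabilization and robustness analysis for a chain of exponential integrators using strict Lyapunov functions," *Automatica*, vol. 68, pp. 184–193, 2016.

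[4] C. Veil, M. Krstić, I. Karafyllis, M. Diagne, and O. Sawodny, "Stabilization of predator–prey age-structured hyperbolic PDE when harvesting both species is inevitable," *IEEE Trans. Autom. Control*, vol. 71, pp. 123–138, 2026.

[5] H. Ito, "Strict smooth Lyapunov functions and vaccination control of the SIR model certified by ISS," *IEEE Trans. Autom. Control*, vol. 67, pp. 4514–4528, 2022.

[6] M. Bargo and Y. Simpore, "Stabilization by harvesting in age-structured trophic networks," arXiv:2509.02704, 2025.

[7] I. Karafyllis, "Results for global attractivity of interior equilibrium points for Lotka-Volterra systems," arXiv:2512.11384, 2025.

[8] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge Univ. Press, 1998.

[9] S. Nikitin, "Topological necessary conditions of smooth stabilization in the large," *Syst. Control Lett.*, vol. 21, pp. 35–41, 1993.

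[10] C. E. Lemke, "Bimatrix equilibrium points and mathematical programming," *Management Sci.*, vol. 11, pp. 681–689, 1965.

[11] J.-M. Coron and E. Trélat, "Global steady-state controllability of one-dimensional semilinear heat equations," *SIAM J. Control Optim.*, vol. 43, pp. 549–569, 2004.

[12] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robot. Res.*, vol. 18, pp. 534–555, 1999.

[13] M. M. Nicotra and E. Garone, "The explicit reference governor," *IEEE Control Syst. Mag.*, vol. 38, no. 4, pp. 89–107, 2018.

[14] C. Conley, *Isolated Invariant Sets and the Morse Index*. Amer. Math. Soc., 1978.

[15] F. E. Browder, "On continuity of fixed points under deformations of continuous mappings," *Summa Brasil. Math.*, vol. 4, pp. 183–191, 1960.

[16] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*. Academic Press, 1992.

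[17] R. M. May and W. J. Leonard, "Nonlinear aspects of competition between three species," *SIAM J. Appl. Math.*, vol. 29, pp. 243–253, 1975.

[18] J. Milnor, *Lectures on the h-Cobordism Theorem*. Princeton Univ. Press, 1965.
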